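# Rate and temporal codes in deep, weakly noisy multilayer networks: monotone versus oscillatory recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spike trains in a feedforward multilayer of excitable neurons with all-to-all and one-to-one couplings, in the limit of weak noise, $\beta\to0$. The layer width is fixed, the synapses are spike-triggered, and there are no intralayer couplings. The depth $m$ exceeds $\beta^{-2}$ by at most a small power of $1/\beta$. The input intervals range from slightly below a critical interval $D_\beta\asymp\log(1/\beta)$ up to $D_\beta+\Delta$. If the neuron recovers monotonically from refractoriness, we prove that the firing times follow the O'Connell–Yor polymer. Long trains, read with finite resolution, can then carry $(\Delta/\sigma_m)^{4/3}\propto m^{-2/3}$ bits per spike and no more, up to logarithmic factors. Here $\sigma_m\gg\Delta$ is the jitter of an isolated volley. A rate code attains this value up to the same factors. If the recovery is oscillatory, the same class of trains carries at least one bit per interval to the same depth. For a single volley we obtain the weak-noise correlation of firing times, which tends to one with depth.

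## I. INTRODUCTION

A spike train can carry a message in its local firing rate or in its individual firing times. Which of the two survives repeated transmission between groups of neurons is an old question about feedforward networks. Simulations show that a synchronous volley travels stably along a synfire chain [1,2]. The transmission of rates has been supported by some studies [3,4] and disputed for long chains [5].

Hasegawa [6] approached the question through the jitter of firing times. His layers consist of noisy FitzHugh–Nagumo (FN) neurons, joined by a mixture of all-to-all and one-to-one couplings. From a weak-noise moment closure he concluded that the size and the spatial correlation of the jitter approach a fixed point independent of the input. He also observed that the interspike intervals (ISIs) of a train change little over ten layers. How much of a message reaches a really deep layer, and in what form, was left open.

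We answer this question for the same architecture, with spike-triggered synapses, in the weak-noise regime specified in Theorem 2. The neuron may be any smooth excitable system satisfying two hypotheses. The answer depends on how it returns to rest.

(a) With *monotone recovery*, the firing times follow an exactly solvable directed polymer. The number of bits per spike decays as $m^{-2/3}$, up to logarithms. A code that modulates the rate slowly and is read by counting spikes is optimal to this accuracy.

(b) With *oscillatory recovery*, individual ISIs lock to discrete values. A temporal code then carries a full bit per interval to the same depth.

Reducing a pulse train to its firing times is the idea of the kinematic theory of Miller and Rinzel [7]. Locking by oscillatory tails is familiar in that theory [8], and Horikawa [9] studied the effect of noise on propagating spikes. Mathematical work includes deterministic FN chains [10] and a single noisy FN pulse [11]. Timing channels through a queue were analyzed in [12]. To our knowledge, neither the derivation of the polymer from a neural network nor the capacity law in (a) has appeared before.

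The polymer and its stationary solutions are due to O'Connell and Yor [13]; see also [14]. Our fluctuation estimates use an identity of Rains and of Emrah, Janjigian and Seppäläinen [15]. Sharper estimates at fixed temperature are in [16], but we need uniformity in the temperature and therefore give proofs. Our bound on the capacity rests on the scarcity of midpoints of optimal paths, which is known in last-passage percolation [17,18]. We adapt the comparison with two independent random walks from Balázs, Busani and Seppäläinen [18], which uses the coupling of [19].

Section II describes the model and states the results. Section III proves the bounds on information, and Sec. IV discusses their scope. The appendices derive the equations for the firing times and construct their stationary solutions.

## II. LAYERED NETWORKS CONSISTING OF EXCITABLE NEURONS

### A. Adopted model

Each layer $m\ge1$ contains $N\ge2$ neurons. The state $u_{mj}\in\mathbb R^q$ of neuron $j$ obeys

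$$du_{mj}=[f(u_{mj})+I_{mj}(t)e_1]\,dt+\beta e_1\,dW_{mj},\tag{1}$$

$$I_{mj}(t)=w\sum_{i=1}^N w_{ji}\sum_k\alpha(t-t^k_{m-1,i}),\qquad w_{ji}=\frac pN+(1-p)\delta_{ji}.\tag{2}$$

Here $f$ is smooth, $f(0)=0$, and $e_1$ is the direction of the voltage. The $W_{mj}$ are independent Brownian motions. The synaptic current is $\alpha(t)=(t/\tau_s)e^{1-t/\tau_s}$ for $t\ge0$ and zero otherwise, and $p\in(0,1]$ is the all-to-all fraction.

A neuron fires when its voltage reaches a threshold $u_c>0$, provided that a fixed dead time $T_r$ has passed since its last spike. Its $k$th firing time is $t^k_{mj}$. Layer $0$ is the input. All neurons are at rest at time $-1/\beta$ and are observed until time $\beta^{-3}$. Everything in Eqs. (1) and (2) except $\beta$ is held fixed.

Let $\varphi(t)$ be the response of a noiseless neuron at rest to the current $w\alpha(t)$. We assume the following.

**(H1)** The voltage $\varphi_1$ first reaches $u_c$ at a time $T_0$, with positive slope. It is below $u_c$ for $t\ge T_0+T_r$, and $\varphi(t)\to0$.

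**(H2)** The matrix $f'(0)$ has a simple eigenvalue $\nu=-\gamma+i\gamma\omega$ with $0<\gamma<1/\tau_s$ and $\omega\ge0$. All eigenvalues other than $\nu$ and $\bar\nu$ have smaller real part.

Fix $\gamma'\in(\gamma,3\gamma/2]$ smaller than $1/\tau_s$ and than the other decay rates. Variation of constants gives

$$\varphi(t)={\rm Re}(\varphi_\infty e^{\nu t})+O(e^{-\gamma't}),\qquad f'(0)\varphi_\infty=\nu\varphi_\infty,\tag{3}$$

with $\varphi_\infty$ real if $\omega=0$. For $u$ near $\varphi(s)$, let $\Psi_0(s,u)$ be the threshold-crossing time near $T_0$ of the noiseless solution with current $w\alpha$ that passes through $u$ at time $s$. Put

$$v=\int_{-\infty}^{T_0}[\partial_{u_1}\Psi_0(s,\varphi(s))]^2ds>0,\qquad c_*=\nabla_u\Psi_0(0,0)\cdot\varphi_\infty .$$

To leading order, one neuron adds a timing variance $\beta^2v$, and a spike at a long interval $D$ after the previous one is delayed by ${\rm Re}(c_*e^{\nu D})$. We call the recovery **monotone** if $\omega=0$ and $c_*>0$, and **oscillatory** if $\omega>0$ and $c_*\ne0$. One of these two cases is assumed throughout.

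*Examples.* The FN neuron of [6] is $\dot x=F(x)-y+I$, $\dot y=bx-dy$, with $F(x)=0.5x(x-0.1)(1-x)$ and $u_c=0.5$. Take $(b,d)=\epsilon(0.015,0.003)$, and take $w$ large enough that the neuron fires when $\epsilon=0$.

For small $\epsilon$ the recovery is monotone. By standard slow–fast theory [20], the response follows the right branch of $y=F(x)$, jumps at the fold, and returns to rest along the left branch. It arrives on the side $y>0$ of the strong stable manifold, which is $O(\epsilon)$-close to $y=0$. Hence $\varphi_\infty$ is a positive multiple of $(-20,1)+o(1)$. At $\epsilon=0$, lowering $x$ and raising $y$ both delay the spike, so $c_*>0$.

The value $\epsilon=1$ used in [6] gives $\nu\simeq-0.0265+0.120i$. This neuron has oscillatory recovery provided that (H1) holds and $\varphi_\infty\neq0$, which we have not proved for these numerical values. An explicit oscillatory example is the linear resonator obtained by replacing $F(x)$ with $F'(0)x$, with $\tau_s=5$ and with $w$ and $T_r$ large.

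### B. Firing-time theory

#### 1. Equations of motion

Define the jitter $\sigma_m$ of an isolated volley, the step $\delta_\beta$ and the critical interval $D_\beta$ by

$$\sigma_m^2=\frac{m\beta^2v}{N},\qquad \delta_\beta=\frac{\gamma^2\beta^2v}{N}=\gamma|c_*|e^{-\gamma D_\beta}.\tag{4}$$

Thus $D_\beta=(2/\gamma)\log(1/\beta)+O(1)$. At this interval the accumulated effects of recovery and of noise are comparable.

In the rescaled depth $\xi=m\delta_\beta=\gamma^2\sigma_m^2$, consider

$$dH_1=dB_1,\qquad dH_k=\Phi(H_k-H_{k-1})\,d\xi+dB_k\quad(2\le k\le n).\tag{5}$$

The $B_k$ are independent standard Brownian motions, and

$$\Phi(g)=e^{-g}\cos(\omega g+\arg c_*+\gamma\omega D_\beta).$$

We call $H_k-H_{k-1}$ a *gap*. For monotone recovery $\Phi(g)=e^{-g}$, and Eq. (5) is the O'Connell–Yor polymer.

**Theorem 1.** *There are $a>0$ and $T_\beta=T_0+o(1)$ with the following property. Let the input consist of $n\le\beta^{-a}$ synchronous volleys at times $0=t^1<\dots<t^n$, and set $H_k(0)=\gamma[t^k-(k-1)D_\beta]$. Let $\xi_*$ be the first depth at which some gap $g$ of $H$ violates one of the conditions*

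$$-6a\log(1/\beta)\le g\le\beta^{-1/2},\qquad \Phi'\le0\ \text{ on }[g-\beta^a,g+\beta^a].$$

*(i) The network and $H$ can be coupled so that, with probability $1-O(\beta)$, the following holds for all $m$ with $m\delta_\beta<\min(\xi_*,\beta^{-a})$. Every neuron of layer $m$ fires exactly $n$ times, and*

$$\big|\gamma[t^k_{mj}-mT_\beta-(k-1)D_\beta]-H_k(m\delta_\beta)\big|\le\beta^{3a}\quad\text{for all }j,k.\tag{6}$$

*(ii) If the recovery is monotone and all initial gaps lie in $[-a\log(1/\beta),\beta^{-a}]$, then $\xi_*>\beta^{-a}$ with probability $1-O(\beta^a)$.*

The proof is in Appendix A.

#### 2. Quantities relevant to output firings

**Spatial correlation.** The first result concerns the quantities studied in [6].

**Proposition 1.** *Apply one volley with Gaussian jitter of RMS value $\sigma_I$ and pair correlation $s_I\in[0,1]$. Keep $\sigma_I/\beta$, $s_I$ and $m$ fixed. As $\beta\to0$, the variables $(t^1_{mj}-mT_0)/\beta$ converge in law to centered Gaussians with variance $\sigma_{Om}^2/\beta^2$ and pair correlation $s_{Om}$, where*

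$$\sigma_{Om}^2=\sigma_I^2\Big[s_I+\frac{1-s_I}N\Big]+\sigma_m^2+\Big(1-\frac1N\Big)R_m,\qquad s_{Om}=1-\frac{R_m}{\sigma_{Om}^2},\tag{7}$$

$$R_m=\sigma_I^2(1-s_I)(1-p)^{2m}+\beta^2v\,\frac{1-(1-p)^{2m}}{p(2-p)}.$$

In this limit $\sigma_{Om}^2$ grows linearly with $m$, and $1-s_{Om}\sim N/[p(2-p)m]$.

**Interval distribution.** Write $\mu(\theta)=-\Gamma'(\theta)/\Gamma(\theta)$. A *log-gamma variable with parameter $\theta$* is $-\log$ of a Gamma$(\theta)$ variable, and its mean is $\mu(\theta)$.

**Proposition 2.** *Let the recovery be monotone, and let all input ISIs equal $D_\beta+\mu(\theta)/\gamma$ with $\theta$ fixed. Let $\xi=m\delta_\beta\to\infty$, $n=\lceil\xi^2\rceil$ and $n^3\le\beta^{-a}$. Then any fixed number of the last intervals of a neuron in layer $m$, rescaled as $\gamma({\rm ISI}-D_\beta)$, converge in law to independent log-gamma variables with parameter $\theta$.*

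**Transmitted information.** Let $\mathcal T$ be the set of inputs of $n$ synchronous volleys with $t^1=0$ and

$$D_\beta-\frac3\gamma\log\log n\ \le\ t^k-t^{k-1}\ \le\ D_\beta+\Delta .\tag{8}$$

We say that $M$ inputs are *distinguishable at layer $m$* if there are sets $\mathcal A_1,\dots,\mathcal A_M\subset\mathbb R^{nN}$, at mutual sup-distance at least $1/n$, such that under the $i$th input the array $(t^k_{mj})_{j,k}$ lies in $\mathcal A_i$ with probability at least $1/2$. The reader may therefore use all firing times of all neurons, with resolution $1/n$. Let $M_m$ be the largest number of distinguishable inputs in $\mathcal T$.

**Theorem 2.** *Fix $K>2$ and put $\tau=\sigma_m^2/\Delta^2$. Suppose that*

$$\tau^2\le n\le\tau^K,\qquad 1\le\gamma\Delta\le n,\qquad n^3\le\beta^{-a},\tag{9}$$

*and that $n$ is sufficiently large.*

*(a) If the recovery is monotone, then*

$$\Big(\frac{\Delta}{\sigma_m}\Big)^{4/3}(\log n)^{-3}\ \le\ \frac{\log_2M_m}{n}\ \le\ \Big(\frac{\Delta}{\sigma_m}\Big)^{4/3}(\log n)^{20}.\tag{10}$$

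*The lower bound is attained by inputs whose ISI is constant on blocks of order $\tau^{2/3}\log^2n$ spikes. They are decoded, with probability tending to one, from the numbers of spikes that one neuron fires before fixed times.*

*(b) If the recovery is oscillatory, then $\log_2M_m\ge n-1$.*

## III. INFORMATION CALCULATIONS

In this section

$$\kappa=\gamma\Delta,\qquad \ell=\log^2n,\qquad \varepsilon=\tau^{-1/3},\qquad\eta=\varepsilon\ell .$$

The rescaled depth of layer $m$ is $\kappa^2\tau<\beta^{-a}$, and the error in Eq. (6) is at most $n^{-9}$. An input in $\mathcal T$ is a vector $x_k=H_k(0)$ with $x_1=0$ and gaps in $[-3\log\log n,\kappa]$.

The constants $c,C$ do not depend on $n,\tau,\kappa$ or the input. "With overwhelming probability" (w.o.p.) means with probability $1-O(n^{-D})$ for every $D$. Polynomially many such events may be intersected.

### A. Estimates for the polymer

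Let $\Phi(g)=e^{-g}$ and $\xi\in[\kappa^2\tau/2,\kappa^2\tau]$. Equation (5) is linear in the variables $e^{H_k}$, and its solution is

$$e^{H_k(\xi)}=\sum_{j\le k}e^{H_j(0)+L(j,k)},\tag{11}$$

$$e^{L(j,k)}=\int_{0=s_{j-1}<s_j<\dots<s_k=\xi}\exp\Big(\sum_{i=j}^k[B_i(s_i)-B_i(s_{i-1})]\Big)ds_j\cdots ds_{k-1}.$$

The $2\times2$ minors of the matrix $e^{L}$ are integrals over pairs of nonintersecting paths [21]. Therefore

$$L(j,k')-L(j,k)\ \text{ is nondecreasing in }j\le k\quad\text{whenever }k\le k'.\tag{12}$$

Reversing the depth and the order of the indices shows that the arrays $L(j,k)$ and $L(-k,-j)$ have the same law. We call this *reflection*.

**Lemma 1.** *For each $\theta>0$, the equations (5) with $k\in\mathbb Z$ have a stationary solution $H^\theta$ that satisfies Eq. (11). Each $H_k^\theta$ has the increments of a Brownian motion with drift $\theta$, independent of $(B_i)_{i>k}$. At each depth the gaps are independent log-gamma variables with parameter $\theta$.*

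*For $\theta_-<\theta_+$ the two solutions can be coupled so that, at a given depth and for any $z$, the gaps of $H^{\theta_-}$ with indices $k\le z$ are independent of the gaps of $H^{\theta_+}$ with indices $k>z$.*

Appendix B deduces this from [13].

A log-gamma variable satisfies $Ee^{\lambda g}=\Gamma(\theta-\lambda)/\Gamma(\theta)$. From $-\mu'(\theta)=\sum_{i\ge0}(\theta+i)^{-2}$ we have $\mu''\asymp|\mu'|/\theta$ on $(0,\infty)$. Put

$$r(\theta)=\xi/|\mu'(\theta)|,\qquad A=\theta\xi .$$

Then $d\log r/d\log\theta\asymp1$. We consider $c/\kappa\le\theta\le C\ell^2$. In this range $\theta A\ge c\tau$, $A\ge c\tau$ and $c\tau\le r(\theta)\le n^C$.

Let $S_i$ be the partial sums of independent log-gamma variables with parameter $\theta$. The maximal inequality for the exponential martingales with $\lambda=\pm\theta\varepsilon$ shows that w.o.p.

$$|S_i-i\mu(\theta)|\le A\,[C\varepsilon i/r(\theta)+\varepsilon^2\ell]\quad\text{for all }i\ge0.\tag{13}$$

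**Lemma 2.** *Fix $\theta$ in this range and write*

$$r=r(\theta),\quad u=\frac{k-j}r-1,\quad Q(u)=\min(u^2,|u|),\quad L^\circ(j,k)=L(j,k)-\theta\xi-(k-j)\mu(\theta).$$

*For fixed $k\le k'$ the following hold w.o.p. for all $j\le k$.*

*(a) $L^\circ(j,k)\le A[\varepsilon^2\ell-cQ(u)]$.*

*(b) If $k-j\ge(1+2\eta)r$, then*

$$L(j,k')-L(j,k)\le H^\theta_{k'}(\xi)-H^\theta_k(\xi)+1/n .$$

*If $k'-j\le(1-2\eta)r$, the reverse inequality holds with $-1/n$.*

*(c) If $|u|\le\eta$, then $|L^\circ(j,k)|\le CA\eta^2$.*

*Proof.* Consider a *mixed* solution $H$. It equals $H^{\theta_1}$ for indices up to $j_0$, and above $j_0$ it starts from independent log-gamma gaps with parameter $\theta_2$. It satisfies the identity [15,16]

$$E\,e^{(\theta_2-\theta_1)[H_k(\xi)-H_{j_0}(0)]}=\exp\int_{\theta_1}^{\theta_2}[s\xi+(k-j_0)\mu(s)]\,ds .\tag{14}$$

To see this, change the drift of $H_{j_0}$ from $\theta_1$ to $\theta_2$ by Girsanov's theorem. This cancels the increment of $H_{j_0}$ in the exponent and makes the gaps at depth $\xi$ independent with parameter $\theta_2$.

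(a) Take $j_0=j-1$ and $\theta_2>\theta_1$, and keep only the term $j$ in Eq. (11). The initial gap at $j$ is independent of $L(j,k)$, so

$$Ee^{(\theta_2-\theta_1)L(j,k)}\le\exp\int_{\theta_1}^{\theta_2}[s\xi+(k-j)\mu(s)]\,ds .$$

Choose $\theta_{1,2}=\theta'(1\mp\varepsilon/2)$, where $\theta'=\theta[1+c_1\min(u,1)]$ and $c_1$ is a small constant. By Taylor's formula, the mean of the integrand is at most

$$\theta\xi+(k-j)\mu(\theta)+A[C\varepsilon^2-c_1Q(u)/2].$$

Since $\theta A\varepsilon^3\ge c$, Markov's inequality bounds the probability that (a) fails at $j$ by $e^{-c\ell-Q(u)}$. The sum over $j$ is at most $Cre^{-c\ell}$.

(b) Take $j_0=k-\lfloor r\rfloor$ and $\theta_{1,2}=\theta(1\pm\varepsilon/2)$. By Eqs. (11) and (13), both the mixed solution and $H^\theta$ satisfy

$$e^{H_k(\xi)-H_{j_0}(0)-\theta\xi-\lfloor r\rfloor\mu(\theta)}=\sum_{j\le k}\exp\big[L^\circ(j,k)+O(A\varepsilon|u|+A\varepsilon^2\ell)\big].$$

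By (a), the terms with $|u|>\eta$ add up to at most $e^{-cA\eta^2}$. For the mixed solution, Eq. (14) and Markov's inequality show that w.o.p. the whole sum is at least $e^{-A\varepsilon^2\ell}$. Hence

$$L^\circ(j_1,k)\ge-CA\varepsilon^2\ell\quad\text{for some }j_1\text{ with }|u|\le\eta.\tag{15}$$

The term $j_1$ also bounds the sum for $H^\theta$ from below. Thus the terms with $|u|>\eta$ make up a fraction at most $n^{-2}$ of $e^{H_k^\theta(\xi)}$. The same holds with $k'$ in place of $k$.

If $k-j\ge(1+2\eta)r$, all remaining terms for $k$ have indices $j'\ge j$. By Eq. (12), replacing $k$ with $k'$ multiplies each of them by at least $e^{L(j,k')-L(j,k)}$. This gives the first inequality. If $k'-j\le(1-2\eta)r$, all remaining terms for $k'$ have $j'\le j$, and Eq. (12) gives the second.

(c) Apply the reflected form of (b) with parameters $\theta(1\pm C\eta)$, and then Eq. (13). It follows that $L^\circ(j,k)$ varies by at most $CA\eta^2$ as $j$ ranges over $|u|\le\eta$. Now use (a) and Eq. (15). ∎

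### B. Effects of monotone recovery

By Theorem 1, the firing times of every input in $\mathcal T$ obey Eq. (6) with probability $1-o(1)$, uniformly in the input.

#### 1. A rate code

Take $\xi=\kappa^2\tau$ and define $\theta$ by $\mu(\theta)=\kappa/2$. Then $\theta\asymp1/\kappa$, $r=r(\theta)\asymp\tau$ and $A\asymp\kappa\tau$.

Divide the indices up to $n-r$ into blocks of length $2\lceil C_2\eta r\rceil$, and assign one bit to each block. Set $x_j=(j-1)\kappa/2+b_j$. On a block with bit $1$, $b_j$ rises linearly from $0$ to $C_1A\eta^2$ at the center and falls linearly back to $0$. Elsewhere $b_j=0$. The gaps are $\kappa/2+O(\kappa\eta)$, so these inputs lie in $\mathcal T$.

Let $j_*$ be the center of a block and let $k=j_*+\lfloor r\rfloor$. Equation (11) gives

$$H_k(\xi)-\theta\xi-(k-1)\kappa/2=\log\sum_je^{b_j+L^\circ(j,k)} .$$

If the bit is $1$, Lemma 2(c) shows that this is at least $(C_1-C)A\eta^2$. If the bit is $0$, Lemma 2(a) shows that it is at most $A\eta^2$, provided that $cC_2^2\ge C_1$. Choose $C_1$ and then $C_2$ large.

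The bit is now read by asking whether a given neuron has fired $k$ spikes by a fixed time, and the margin is much larger than $1/n$. There are at least $cn\tau^{-2/3}/\ell$ blocks. This proves the lower bound in Eq. (10).

#### 2. A bound for all codes

We show that the output is determined by the noise and by the firing times of a small number of volleys at half depth.

Fix any input $x\in\mathcal T$. Put $\xi=\kappa^2\tau/2$, and let $L$ and $L'$ be the independent arrays for the depths $[0,\xi]$ and $[\xi,2\xi]$. Then

$$e^{H_k(2\xi)}=\sum_{1\le j\le z\le k}e^{x_j+L(j,z)+L'(z,k)} .\tag{16}$$

Let $\theta_{\min}=1/(24\kappa)$, $\theta_{\max}=\ell^2$ and $k_0=2r(8\theta_{\min})\le C\tau$. Call a triple $(j,z,k)$ with $k>k_0$ *relevant* if its term is at least $e^{-\ell}$ times the sum (16). Let $\mathcal S$ be the set of midpoints $z$ of relevant triples.

**Lemma 3.** *Uniformly in $x\in\mathcal T$, we have $E|\mathcal S|\le Cn\tau^{-2/3}\ell^8\log n$.*

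*Proof.* Define the concave function

$$\Lambda(r)=\min_{\theta_{\min}\le\theta\le\theta_{\max}}[\theta\xi+r\mu(\theta)],$$

with minimizer $\theta(r)$, and put $A(r)=\xi\theta(r)$. Then $\Lambda'(r)=\mu(\theta(r))$. On $J=[r(\theta_{\min}),r(\theta_{\max})]$ we have $-\Lambda''\asymp A(r)/r^2$. By Lemma 2, w.o.p. for all $1\le j\le k\le n$,

$$L(j,k)-\Lambda(k-j)\ \begin{cases}\le CA(k-j)\,\eta^2&\text{always},\\ \ge-CA(k-j)\,\eta^2&\text{if }k-j\in J,\end{cases}\tag{17}$$

and likewise for $L'$. We work on this event.

*Step 1: extreme directions are not relevant.* For a relevant triple put $\bar r=(k-j)/2$. By concavity, its exponent in Eq. (16) is at most $x_j+2\Lambda(\bar r)+CA(\bar r)\eta^2$. We claim that

$$4\theta_{\min}\le\theta(\bar r)\le\theta_{\max}/4 .\tag{18}$$

Suppose that the first inequality fails, and choose $j'<j$ with $k-j'=2\lfloor r(8\theta_{\min})\rfloor$. The input gaps are at most $\kappa$. In the range concerned, $\Lambda'\ge\mu(8\theta_{\min})\ge2\kappa$, because $\mu(\theta)\ge1/\theta-\theta$. Replacing $j$ by $j'$ therefore raises $x_j+2\Lambda((k-j)/2)$ by at least $\kappa(j-j')\ge cA(\bar r)$.

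Suppose that the second inequality fails, and choose $j'>j$ with $k-j'=2\lceil r(\theta_{\max}/8)\rceil$. Now $\Lambda'\le-3\log\log n-1$ in the range concerned, so the gain is at least $j'-j\ge cA(\bar r)$.

In both cases, Eq. (17) shows that the triple $(j',(j'+k)/2,k)$ has an exponent larger by more than $\ell$. This contradiction proves Eq. (18).

*Step 2: the input leaves few directions through each $z$.* Write $A=A(\bar r)$. Compare $z$ with the integer nearest to $(j+k)/2$. Equation (17) and the curvature of $\Lambda$ give

$$|z-(j+k)/2|\le C\eta\bar r.\tag{19}$$

Comparison with other starting points gives

$$x_j+2\Lambda(\bar r)\ge x_{j'}+2\Lambda\Big(\frac{k-j'}2\Big)-CA\eta^2\tag{20}$$

for every $j'\ge1$ with $(k-j')/2\in J\cap[\bar r/3,3\bar r]$. Conditions (18)–(20) do not involve the noise.

Let $(j,z,k)$ and $(j',z,k')$ both satisfy them, with $\bar r$ and $\bar r'$ in one dyadic interval $[R,2R)$. Add Eq. (20) to its counterpart with the two triples exchanged. The input cancels, and we obtain

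$$\Lambda(\bar r)+\Lambda(\bar r')\ge\Lambda\Big(\frac{k-j'}2\Big)+\Lambda\Big(\frac{k'-j}2\Big)-CA\eta^2 .$$

The two arguments on the right have sum $\bar r+\bar r'$, and by Eq. (19) they differ by $O(\eta R)$. The curvature of $\Lambda$ then forces $|\bar r-\bar r'|\le C\eta R$.

Hence each $z$ has a deterministic list of at most $C\log n$ numbers $r$ such that every relevant triple through $z$ satisfies

$$z-j=(1+O(\eta))r,\qquad k-z=(1+O(\eta))r\tag{21}$$

for some $r$ on the list.

*Step 3: two random walks.* Fix $z$ and one such $r$. Put $\theta=\theta(r)$ and $A=A(r)$, and define $\theta_\pm$ by $r(\theta_\pm)=(1\pm C_3\eta)r$ with $C_3$ large. Take the coupled pair of Lemma 1 for $L$, with gaps $g^\pm_i$ at depth $\xi$. Take an independent pair for the reflection of $L'$, with gaps $\tilde g_i^\pm$.

Relevance implies, for every $z'$,

$$L(j,z')+L'(z',k)\le L(j,z)+L'(z,k)+\ell .$$

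Put $z'=z\pm i$ with $1\le i\le i_0=\lfloor\eta r\rfloor$, and apply Lemma 2(b). Outside an event of negligible probability, a relevant triple satisfying Eq. (21) can exist only if

$$\sum_{s=1}^i(g^+_{z+s}-\tilde g^-_{-z-s+1})\le\ell+1,\qquad \sum_{s=1}^i(\tilde g^+_{-z+s}-g^-_{z-s+1})\le\ell+1\qquad(i\le i_0).\tag{22}$$

These conditions no longer involve $j$ or $k$. By Lemma 1, the two walks are independent and have the same law.

Let $S_i$ be one of them, and let $P$ be the probability that it satisfies its condition. Put $\lambda=\theta_+-\theta_-\asymp\eta\theta$. Then $e^{\lambda S_i}$ is a martingale, since

$$Ee^{\lambda g^+}\,Ee^{-\lambda g^-}=\frac{\Gamma(\theta_-)}{\Gamma(\theta_+)}\,\frac{\Gamma(\theta_+)}{\Gamma(\theta_-)}=1.$$

Stop it at $i_0$ or when $S_i$ first exceeds $\ell+1$.

W.o.p. every step is at most $C\ell(1+1/\theta)$, so that $\lambda S_i\le C\eta\ell^3$ at a crossing. By Eq. (13), w.o.p. $\lambda S_{i_0}\le-c\theta A\eta^3\le-1$. The exceptional events contribute $O(1/n)$ to the expectation, because the stopped martingale has second moment at most $Ci_0$. Therefore

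$$1\le(1-P)e^{C\eta\ell^3}+P/2+O(1/n),$$

which gives $P\le C\eta\ell^3$. The event (22) thus has probability at most $C\eta^2\ell^6=C\tau^{-2/3}\ell^8$. Summing over $z$ and its list proves the lemma. ∎

We now count outputs. By Markov's inequality, $|\mathcal S|\le s_0:=n\tau^{-2/3}\ell^9$ with probability $1-o(1)$. For $k>k_0$, the definition of relevance gives

$$H_k(2\xi)=\log\sum_{z\in\mathcal S,\ z\le k}e^{H_z(\xi)+L'(z,k)}+O(n^2e^{-\ell}).\tag{23}$$

Moreover, w.o.p. all $|H_z(\xi)|$ and $|H_k(2\xi)|$ are at most $n^C$. The upper bound follows from Eq. (17), and the lower bound from $H_k\ge x_k+B_k$.

Record the set $\mathcal S$, the values $H_z(\xi)$ for $z\in\mathcal S$, and the values $H_k(2\xi)$ for $k\le k_0$, each to accuracy $n^{-3}$. By Eq. (23), this record and $L'$ determine the whole output to accuracy $n^{-2}$. The possible records therefore define a set $\mathcal N$ of outputs which depends on $L'$ but not on the input, with

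$$\log|\mathcal N|\le C(s_0+k_0)\log n\le Cn\tau^{-2/3}(\log n)^{19}.$$

Suppose that $M$ inputs are distinguishable. Drive Eq. (5) by the same Brownian motions for all of them, and convert the points of $\mathcal N$ to firing times by Eq. (6). For each $i$, with probability at least $1/4$, some point of $\mathcal N$ lies within $Cn^{-2}$ of $\mathcal A_i$. No point is this close to two of the sets. Taking expectations gives $M/4\le E|\mathcal N|$. This proves the upper bound in Eq. (10), and hence Theorem 2(a). ∎

#### 3. The interval distribution

For Proposition 2, apply Lemma 2 with $\kappa=1$, $\tau=\xi$ and $x_j=(j-1)\mu(\theta)$. Let $k$ be within a fixed distance of $n$. By parts (a) and (c), the terms of Eq. (11) with $|u|>C\eta$ form a fraction $o(1)$ of the sum.

Apply part (b) to the remaining terms. Up to $o(1)$, each of the gaps considered lies between the corresponding gaps of the stationary solutions with parameters $\theta(1\pm C'\eta)$. Both bounding vectors converge in law to independent log-gamma variables with parameter $\theta$. Theorem 1 transfers this to the network. ∎

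### C. Effects of oscillatory recovery

We now prove Theorem 2(b). The zeros $g_*$ of $\Phi$ with $\Phi'(g_*)=-\omega e^{-g_*}$ are spaced by $2\pi/\omega$. For large $n$, choose two of them in $[-3\log\log n+1,\,-2\log\log n]$. There is a constant $b<\min(1,\pi/2\omega)$ such that $\Phi'\le-c\ell$ within distance $b$ of either zero.

Assign one of the two zeros, $g_k^*$, to each gap $k=2,\dots,n$. Let $\Phi_k$ equal $\Phi$ on $[g_k^*-b,g^*_k+b]$, extended linearly as a $C^1$ function, and let $V_k'=-\Phi_k$. Set $\Phi_1=\Phi_{n+1}=0$, and consider Eq. (5) with $\Phi_k$ in place of $\Phi$.

As in the homogeneous case [22], the product density $\pi\propto\exp[-\sum_kV_k(H_k-H_{k-1})]$ is invariant for the gaps. Indeed $\partial_k\log\pi=\Phi_k-\Phi_{k+1}$, so the drift is

$$\Phi_k=\tfrac12\partial_k\log\pi+\tfrac12(\Phi_k+\Phi_{k+1}).$$

The first part is reversible with respect to $\pi$. The second part preserves $\pi$, because

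$$\sum_k\partial_k[\pi(\Phi_k+\Phi_{k+1})]=\pi\sum_k(\Phi_k'-\Phi_{k+1}'+\Phi_k^2-\Phi_{k+1}^2)=0.$$

Start from $\pi$. Since $V_k''\ge c\ell$, w.o.p. every gap is within $b/8$ of its zero at all depths in $n^{-1}\mathbb Z\cap[0,n^3]$. While the gaps are within $b$ of their zeros, the drifts are $O(\log^3n)$. The Brownian increments between successive grid points are $o(1)$ w.o.p. Hence w.o.p. all gaps stay within $b/2$ of their zeros up to depth $n^3$, and the modified process solves Eq. (5) itself.

By averaging, some deterministic initial condition has this property with probability $1-o(1)$. It belongs to $\mathcal T$, and Theorem 1(i) applies to it. The output ISIs then reveal which zero was assigned to each gap, with a margin of order one. The $2^{n-1}$ assignments are therefore distinguishable. ∎

## IV. CONCLUSIONS AND DISCUSSIONS

In the regime (8)–(9), the recovery of the single neuron determines which code is useful. With monotone recovery, a deep layer retains about one number for every $(\sigma_m/\Delta)^{4/3}$ spikes. Knowing all firing times to resolution $1/n$ gains at most a logarithmic factor over counting spikes. With oscillatory recovery, every interval can hold a bit. The first conclusion depends on the upper limit on the ISIs, as the factor $\Delta^{4/3}$ in Eq. (10) shows.

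Equation (7) has no fixed point of the kind proposed in [6]. A common shift of a volley meets no restoring force, so it performs a random walk. The numerical data of [6] are consistent with this. The values $(\sigma_{Om},s_{Om})=(0.48,0.21)$ given there for $p=1$ and $\beta=0.01$ imply $\beta^2v=\sigma_{Om}^2(1-s_{Om})\simeq0.18$. With this value, the correlation for $N=10$, $m=20$ and $\sigma_I=1$ compares as follows.

| $s_I$ | Eq. (7) | Direct simulation in [6] | Moment closure in [6] |
|---|---|---|---|
| 0 | 0.71 | 0.71 | 0.61 |
| 1 | 0.88 | 0.87 | 0.71 |

This is only a consistency check, since the layers in [6] are coupled through a sigmoid of the voltage rather than by Eq. (2).

Our theorems do not cover such graded couplings, intralayer couplings, noise of fixed strength, or facilitating recovery ($\omega=0$, $c_*<0$). Theorem 2 does not cover ISIs shorter than those in Eq. (8). It also concerns depths far greater than the ten or twenty stages of a cortical pathway, for which Eq. (7) is the relevant result. We have not tried to optimize the logarithms in Eq. (10).

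## APPENDIX A: DERIVATION OF EQS. (6) AND (7)

In this appendix, w.o.p. means with probability $1-O(\beta^D)$ for every $D$. Put

$$c_0=\frac{\gamma'-\gamma}{2\gamma}\le\frac14,\qquad\varepsilon_0=\frac{c_0}3,\qquad a=\frac{\varepsilon_0}{20},\qquad\beta'=\beta^{1-\varepsilon_0}.$$

Let $\bar t^k_m$ be the mean of $t^k_{mj}$ over $j$, and let $d^k_{mj}=t^k_{mj}-\bar t^k_m$ be the offsets. Call a layer *regular* if every neuron fires exactly $n$ times, all firing times lie in $[-1,\beta^{-3}/2]$, all offsets are at most $\beta'$ in absolute value, and all intervals $D_k=\bar t^k-\bar t^{k-1}$ lie in $[(1-\varepsilon_0)D_\beta,1/\beta]$. For a regular layer, $e^{-\gamma D_k}\le C\beta^{2-2\varepsilon_0}$.

**Lemma 4.** *Condition on the layers before $m$, and suppose that layer $m-1$ is regular, with intervals $D_k$. Then w.o.p. each neuron of layer $m$ fires exactly $n$ times, and*

$$t^k_{mj}=\sum_iw_{ji}t^k_{m-1,i}+T_0+{\rm Re}(c_*e^{\nu D_k})+\beta\zeta^k_{mj}+\beta^2\Theta_0+\Theta_j(d^k_{m-1})+\rho^k_{mj}+O(\beta^{2+\varepsilon_0}).\tag{A1}$$

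*The recovery term is absent for $k=1$. The $\zeta^k_{mj}$ are independent $N(0,v)$ variables. Each $\rho^k_{mj}$ is centered and sub-Gaussian with variance proxy $\beta^{3-2\varepsilon_0}$. The constant $\Theta_0$ and the functions $\Theta_j$ do not depend on $\beta$, and $\Theta_j(0)=0$, $|\nabla\Theta_j(d)|\le C|d|$.*

*Proof. Step 1: the trajectory.* Extend $\varphi$ by zero to negative times. Since $f'(\varphi(t))-f'(0)$ is integrable, the linearization along $\varphi$ has a propagator bounded by $Ce^{-\gamma(t-s)}$. W.o.p. all increments of $W_{mj}$ over times at most one are bounded by $\log(1/\beta)$.

On the segment from $\bar t^k_{m-1}$ to the next volley, $y=u_{mj}-\varphi(\cdot-\bar t^k_{m-1})$ obeys

$$dy=[f'(\varphi)y+O(|y|^2+\beta')]\,dt+\beta e_1dW .$$

Use variation of constants, integrating the noise term by parts. This gives

$$|y(t)|\le Ce^{-\gamma(t-\bar t^k_{m-1})/2}|y(\bar t^k_{m-1})|+C\beta'$$

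if the initial value is small. At each junction $y$ changes by $\varphi(D_k)=O(\beta')$. By induction on $k$, $y=O(\beta')$ throughout.

By (H1), the neuron fires once per volley, at time $\bar t^k_{m-1}+T_0+O(\beta')$. The same estimates hold for the noiseless solution $\bar u$ with the same current.

*Step 2: the noise.* Shift time so that $\bar t^k_{m-1}=0$, and put $T_1=3D_\beta/4$. Define $\Psi(s,u)$ like $\Psi_0$, but with the actual current. It is constant along noiseless trajectories, and $\Psi(s,u)=s$ when $u_1=u_c$ and $s$ is near $T_0$.

For $s\ge-T_1$ and $u$ near $\varphi(s)$, the variational equations bound the first three $u$-derivatives of $\Psi$ by $Ce^{\gamma s}$. By Step 1, the state and the current differ from $\varphi(s)$ and $w\alpha(s)$ by $O(\beta'+e^{-\gamma(D_k+s)})$. Along the trajectory, the first two $u$-derivatives of $\Psi$ therefore differ from those of $\Psi_0$ at $(s,\varphi(s))$ by $O(\beta'T_1)$.

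Itô's formula, applied up to the firing time $t_f$, gives

$$t_f=\Psi(-T_1,u(-T_1))+\beta\int_{-T_1}^{t_f}\partial_{u_1}\Psi\,dW+\frac{\beta^2}2\int_{-T_1}^{t_f}\partial_{u_1}^2\Psi\,ds .$$

The first term is the firing time of $\bar u$, up to $O(\beta'e^{-\gamma T_1})=O(\beta'\beta^{3/2})$. The last term is $\beta^2\Theta_0+O(\beta^2\beta'T_1^2)$.

Write the middle term as $\beta\zeta+\rho$, where

$$\zeta=\int_{-T_1}^{T_0}\partial_{u_1}\Psi_0(s,\varphi(s))\,dW .$$

The integration windows are disjoint and are determined by layer $m-1$, so the $\zeta$'s are independent Gaussians. Their variance is $v-O(\beta^3)$, and normalizing it to $v$ costs a negligible error.

The remainder $\rho$ is a stochastic integral. On the event of Step 1, its quadratic variation is $O(\beta^2\beta')$. We stop it if the trajectory leaves the region of Step 1 or if its quadratic variation reaches $\beta^{3-2\varepsilon_0}$. W.o.p. this changes nothing, and it makes $\rho$ centered and sub-Gaussian.

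*Step 3: the earlier volleys.* At time $D_\beta/4$ after volley $k-1$, Step 1 and Eq. (3) give

$$\bar u={\rm Re}(\varphi_\infty e^{\nu D_\beta/4})+O(\beta^{1/2+c_0}).$$

From then until time $-1$, the equation for $\bar u$ is linear up to terms $O(|\bar u|^2+e^{-\gamma'(D_k+s)})$. Hence

$$\bar u(-1)={\rm Re}(\varphi_\infty e^{\nu(D_k-1)})+O(\beta^{c_0}e^{-\gamma D_k}).$$

Also $\nabla_u\Psi_0(-1,0)=\nabla_u\Psi_0(0,0)e^{f'(0)}$. Linearizing in the state at time $-1$, we find that the earlier volleys delay the spike by ${\rm Re}(c_*e^{\nu D_k})+O(\beta^{2+\varepsilon_0})$.

*Step 4: one volley.* It remains to consider a noiseless neuron at rest that receives a single volley with offsets $d$. Since $\alpha'$ has bounded variation, the current is a $C^{1,1}$ function of $d$ with values in $L^1$. Near $T_0$ it is smooth in both $d$ and $t$. The firing time is therefore $C^{1,1}$ in $d$.

At $d=0$ its partial derivatives are proportional to the weights $w_{ji}$. They add up to one by time-translation invariance. So the firing time is $T_0+\sum_iw_{ji}d_i+\Theta_j(d)$, with $\Theta_j$ as stated. ∎

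*Proof of Proposition 1.* Let $X_{mj}=(t^1_{mj}-mT_0)/\beta$. Equation (A1) gives $X_{mj}=\sum_iw_{ji}X_{m-1,i}+\zeta^1_{mj}+o(1)$ in probability. The matrix $(w_{ji})$ preserves the layer mean and multiplies the offsets by $1-p$. Adding the variances of these two components gives Eq. (7). ∎

*Proof of Theorem 1.* Consider the at most $C\beta^{-2-a}$ layers with $m\delta_\beta\le\beta^{-a}$. After the first layer that is not regular, continue with fresh independent $\zeta$'s and with $\rho=0$. Up to that layer, w.o.p.,

$$d^k_{mj}=(1-p)d^k_{m-1,j}+\beta(\zeta^k_{mj}-\bar\zeta^k_m)+O(\beta^{4/3}),$$

where the bar denotes the mean over $j$. Thus the offsets remain $O(\beta\log(1/\beta))$.

After the first $\log^2(1/\beta)$ layers, the offsets agree up to $O(\beta^{4/3})$ with a fixed linear function of the $\zeta$'s of the last $\log^2(1/\beta)$ layers. Substitute this function in $\Theta_j$, truncated at $|d|\le\beta'$. The cost is $O(\beta'\beta^{4/3})$ per layer. The resulting terms are stationary, have a range of dependence $\log^2(1/\beta)$, and are $O(\beta'^2)$.

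By Hoeffding's inequality, their partial sums differ from their means by at most $\beta^{1/4}$, w.o.p. The martingale sums of the $\rho$'s are also at most $\beta^{1/4}$. Let $T_\beta$ be $T_0+\beta^2\Theta_0$ plus the mean of the stationary terms.

Now average Eq. (A1) over $j$ and sum over the layers. The variables $\gamma\beta\bar\zeta_m^k$ are independent $N(0,\delta_\beta)$, and we take them as the increments of $B_k$. For $h_k(m)=\gamma[\bar t^k_m-mT_\beta-(k-1)D_\beta]$ we obtain

$$h_k(m)=h_k(0)+B_k(m\delta_\beta)+\delta_\beta\sum_{i<m}\Phi\big(h_k(i)-h_{k-1}(i)\big)+O(\beta^{\varepsilon_0/2}),\tag{A2}$$

without the sum for $k=1$.

Before depth $\xi_*$, both $\Phi$ and $\Phi'$ are $O(\beta^{-6a})$ at the gaps of $H$. W.o.p. $H$ moves by at most $\beta^{1-a}$ in one step. Hence $H_k(m\delta_\beta)$ also satisfies Eq. (A2).

Let $\mathcal E_k(m)$ be the difference of the two error terms, and put $U_k(m)=h_k(m)-H_k(m\delta_\beta)-\mathcal E_k(m)$. Then $U_1=0$ and $U_k(0)=0$. As long as $|h-H|\le\beta^{3a}$, the condition $\Phi'\le0$ gives

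$$U_k(m+1)=(1-\lambda)U_k(m)+\lambda\,[U_{k-1}(m)+\mathcal E_{k-1}(m)-\mathcal E_k(m)]$$

for some $\lambda=\lambda_{k,m}\in[0,1]$. Induction on $k$ gives $|U_k|\le2(k-1)\max|\mathcal E|$, and therefore

$$|h-H|\le Cn\beta^{\varepsilon_0/2}\le C\beta^{9a}.$$

This bound keeps the intervals in the regular range and closes the induction on $m$. Part (i) follows.

For (ii), let $y_k=e^{-(H_k-H_{k-1})}$ for $k\ge2$, $y_1=0$ and $Y=\sum_ky_k$. By Itô's formula, the drift of $Y$ is

$$Y+\sum_ky_k(y_{k-1}-y_k)\le Y-\frac12\sum_k(y_k-y_{k-1})^2\le Y-\frac{Y^2}{2n^3}\le n^3 .$$

Since $Y(0)\le\beta^{-2a}$, optional stopping shows that $Y$ reaches $\beta^{-6a}$ before depth $\beta^{-a}$ with probability $O(\beta^{2a})$. A positive gap has drift at most one, so w.o.p. no gap reaches $\beta^{-1/2}$. Finally, $\Phi'<0$ everywhere. ∎

## APPENDIX B: DERIVATION OF LEMMA 1

For two paths $U,V$ on $\mathbb R$, put

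$$\mathcal D(U,V)(t)=V(t)+\log\int_{-\infty}^te^{U(s)-V(s)}ds,\qquad\mathcal R(U,V)=U+V-\mathcal D(U,V).$$

The path $H=\mathcal D(U,V)$ solves $dH=e^{-(H-U)}dt+dV$. We use the following result of O'Connell and Yor [13, Theorem 5]; see also [14, Lemma 3.2 and Theorem 3.3]. The version below follows from theirs by adding a common drift.

*Let $U,V$ be independent two-sided Brownian motions with drifts $\theta+b$ and $b$, where $\theta>0$. Then $\mathcal D(U,V)$ and $\mathcal R(U,V)$ have the increments of independent Brownian motions with the same two drifts. For each $t$, the gap $\mathcal D(U,V)(t)-U(t)$ is log-gamma with parameter $\theta$, and it is independent of the increments of both outputs before $t$.*

We also need the identity

$$\mathcal D(\mathcal D(F,S),B)=\mathcal D\big(\mathcal D(F,\mathcal R(S,B)),\mathcal D(S,B)\big).\tag{B1}$$

Put $G(t)=\int_{-\infty}^te^{S-B}$. Then $\mathcal D(S,B)=B+\log G$ and $\mathcal R(S,B)=S-\log G$. Fubini's theorem and the relation $G(s)G(t)\int_s^tG'/G^2=G(t)-G(s)$ show that both sides of Eq. (B1) equal

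$$\log\int_{-\infty}^te^{F(s)-S(s)+B(t)}[G(t)-G(s)]\,ds .$$

Let $S_0$ and $F_0$ be Brownian motions with drifts $\theta_-$ and $\theta_+$, independent of each other and of the $B_k$. Define

$$S_k=\mathcal D(S_{k-1},B_k),\qquad F_k=\mathcal D(F_{k-1},\mathcal R(S_{k-1},B_k)).$$

Set $H^{\theta_-}_k=S_k$ and $H_k^{\theta_+}=\mathcal D(F_k,S_k)$. By Eq. (B1), both sequences satisfy $H_k=\mathcal D(H_{k-1},B_k)$, and so both solve Eq. (5).

By the quoted result, the increments of $(F_k,S_k)$ have the same law for every $k$. The construction therefore extends to a stationary sequence indexed by $k\in\mathbb Z$.

Fix a depth $t$. Induction on $z$, again by the quoted result, shows that the gaps of $H^{\theta_-}$ with indices $k\le z$ are independent log-gamma variables. It also shows that they are independent of the increments of $(F_z,S_z)$ before $t$. The same argument gives the law of the gaps of $H^{\theta_+}$.

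The gaps of $H^{\theta_+}$ with indices $k>z$ are functions of the increments of $(F_z,S_z)$ before $t$ and of $(B_k)_{k>z}$. This proves the asserted independence.

It remains to verify Eq. (11) for the bi-infinite solution. Solve the linear system for $e^{H_k}$ with $H_{-R}$ as a boundary source. This gives Eq. (11) with $j>-R$, plus a remainder. The remainder is $e^{H_{-R}(0)}$ times a variable of mean at most $e^{(\theta+1)\xi}\xi^{k+R}/(k+R)!$. Since $H_{-R}(0)=O(R)$ almost surely, the remainder tends to zero as $R\to\infty$. ∎
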